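\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Which allocations can weighted proration justify?\\ Sharp limits in airlines problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berganti\~nos and Lorenzo (2025) gave four axioms under which interline revenue must be prorated by some system of route weights. We study how far this result can be improved to a description of the allocations that some weights attain. With one airline per route, they form the relative interior of the core. We show that no similar description exists when airlines share routes. If networks and itineraries may be arbitrarily large, the attainable set can approximate any compact connected set of allocations, up to translation and scale. On that domain, with $n$ airlines, the supremum of the distance from the average of two attainable allocations to the attainable set is exactly $r/(2r+1)$ of the total revenue, where $r=\lfloor (n-1)/2\rfloor$. For itineraries of at most eight flights, round trips included, fixing the revenue of two airlines can confine that of $n-3$ others to a scaled copy of any compact semi-algebraic set. For such itineraries and three airlines, deciding attainability is complete for the existential theory of the reals.
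\end{abstract}

\section{Introduction}

When a ticket combines flights of several airlines, its price has to be divided among them. The International Air Transport Association (IATA) gives a weight to every route and divides each price in proportion to the weights flown. Berganti\~nos and Lorenzo (2025) characterized the rules of this form, called weighted flights rules, by additivity, null airline, independence of other airlines, and ratio preservation.

Their theorem leaves the weights free. An airline, however, cares about the total it receives, so the natural improvement is to eliminate the weights and say which totals the axioms allow. Given the tickets sold, we call an allocation \emph{attainable} if some weighted flights rule produces it. One would like a simple test of attainability. One would also like to know that, if two airlines propose different weights, some third system approximately splits the difference.

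Both wishes are met when each route has a single airline. Classical results then imply that the attainable set is the relative interior of the core. But the model allows competitors to fly the same route, and they must then use the same weight. We determine how much is lost because of this feature.

Our first result concerns the shape of the attainable set. Any two attainable allocations are joined by a path of attainable allocations along which no airline loses more, in total, than it had at the start. We prove that, conversely, every such path is arbitrarily close to the \emph{whole} attainable set of some problem. The construction needs large networks and long itineraries, although nobody visits an airport twice or changes airline more than once. It follows that, up to translation, scale and approximation, connectedness is the only general property of attainable sets.

Our second result measures the failure of compromise on the same domain. With $n$ airlines, moving from the average of two attainable allocations to an attainable one never requires reassigning more than a fraction $r/(2r+1)$ of the revenue, where $r=\lfloor (n-1)/2\rfloor$. No smaller fraction works. For instance, with three airlines, two weight systems may average to almost equal division while every weight system leaves some airline with almost nothing.

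Finally, we consider itineraries of at most eight flights, allowing round trips. Once the revenues of two airlines are fixed, those of $n-3$ others can be restricted to a scaled copy of any compact semi-algebraic set. Already with three airlines, testing attainability is as hard as deciding whether a system of polynomial equations has a real solution. With two airlines, and no route repeated in a ticket, the test is NP-complete. All these results concern worst cases with unrestricted positive weights. They make no claim about actual traffic.

\subsection{Related literature}

Revenue sharing among airlines has been studied through cooperative games, for instance by Kimms and \c{C}etiner (2012). We use the model of Berganti\~nos and Lorenzo (2025), who also suggest studying the core of the associated pessimistic game. For highway tolls, Shan and Chu (2026) characterized proportional sharing with given segment weights and expressed it through weighted Shapley values (Kalai and Samet, 1987).

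The closest work on the effect of varying the weights is Monderer $et$ $al$ (1992). They proved that the set of all weighted Shapley values of a game contains the core, and that the two sets coincide for convex games. In their setting every player has a weight of its own. The same holds in matrix scaling (Brualdi, 1968; Menon, 1968), and in the equivalent problem of fitting a Luce model to choice totals (see Qu $et$ $al$, 2023). Proposition \ref{core} below only translates these results. Our subject is the case in which rival players are tied to a common weight, for which we know of no earlier results on the attainable set.

Our conclusions are similar in spirit to the indeterminacy of excess demand (Debreu, 1974), and to the representation of compact semi-algebraic sets by Nash equilibria (Levy, 2016; Vigeral and Viossat, 2016). The reduction of polynomial equations to additions and inversions follows Abrahamsen $et$ $al$ (2022). The extremal question in Section 4 is a relative of the girth of a normed space (Sch\"affer, 1976).

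\bigskip

Section 2 presents the model and the case of one airline per route. Section 3 studies the shape of the attainable set, Section 4 the bound on compromises, and Section 5 short itineraries. Section 6 concludes.

\section{The model}

An \textbf{airlines problem} $A$ has a finite directed graph $(V,E)$ of airports and routes, a set $N=\{1,\dots,n\}$ of airlines with $n\ge2$, and a set $F\subset E\times N$ of flights. Every airline has a flight, and the flights connect all airports. It also has a finite set $M$ of passengers. Passenger $j$ pays $p^j>0$ for an itinerary $f^j\subset F$ of consecutive flights, whose set of airlines is $N^j$.

A \textbf{weight system} is a vector $w=(w_e)_{e\in E}$ of positive numbers. For a path $\pi$, we write $w(\pi)$ for the total weight of its routes. The \textbf{weighted flights rule} is
\[
W_i^w(A)=\sum_{j\in M}\frac{\sum_{e:(e,i)\in f^j}w_e}{\sum_{(e,k)\in f^j}w_e}\,p^j .
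\]
The \textbf{attainable set} of $A$ is
\[
S(A)=\{W^w(A):w\text{ is a weight system}\}.
\]
It is connected, being a continuous image of a convex set. By Theorem 1 of Berganti\~nos and Lorenzo (2025), it is the set of allocations that their four axioms allow in $A$. That theorem gives our results their interpretation, but our proofs do not use it.

Flights without passengers do not affect $S(A)$. In our constructions we therefore list only the airports and the passengers, and we let every airline offer every route between those airports.

A \textbf{unit problem} has total revenue 1, so that its allocations lie in $\Delta=\{x\in\mathbb R^N_+:\sum_i x_i=1\}$. We use the distance $d(x,y)=\frac12\sum_i|x_i-y_i|$, which is the revenue that must be reassigned to pass from one allocation to another. Two sets are \textbf{$\varepsilon$-close} if each point of either one is within $\varepsilon$ of the other. Limits of sets are taken in this (Hausdorff) sense. A \textbf{scaled copy} of a set $K$ is a set $c+\lambda K$ with $\lambda>0$.

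The core of the pessimistic game is
\[
C(A)=\Big\{x:\sum_{i\in N}x_i=\sum_{j\in M}p^j,\ \ \sum_{i\in T}x_i\ge\sum_{j:N^j\subset T}p^j\text{ for all }T\subset N\Big\}.
\]

\begin{proposition}\label{core}
$S(A)$ is contained in the relative interior of $C(A)$. If no route is operated by two airlines, the two sets coincide.
\end{proposition}

\begin{proof}
Let $\Delta^j$ be the face of $\Delta$ spanned by $N^j$. The game is a positive combination of unanimity games, and the core is additive on convex games, a standard consequence of Shapley (1971). Hence $C(A)=\sum_jp^j\Delta^j$. Its relative interior consists of the sums $x=\sum_jp^jx^j$ in which $x^j\in\Delta^j$ is positive on $N^j$. This gives the inclusion.

Assume now that each route has one airline, and take such an $x$. Let $B$ be the incidence matrix of passengers and used routes. Divide each $p^jx^j_i$ equally among the routes that $j$ flies with $i$. We obtain a nonnegative matrix $B'$ with the same zeros as $B$. In this situation, the matrix scaling theorem (Brualdi, 1968; Menon, 1968) gives positive numbers $u_j,w_e$ such that $(u_jB_{je}w_e)$ has the row and column sums of $B'$. The row sums give $u_j=p^j/\sum_eB_{je}w_e$. Adding the column sums over the routes of $i$ gives $W_i^w(A)=x_i$.
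\end{proof}

With one airline per route, $S(A)$ is thus convex, and attainability can be tested by linear programming. A small example shows that shared routes destroy convexity.

\begin{example}
Routes $e_1,e_2,e_3$ form a directed triangle. Three passengers pay 60 each for the itineraries
\[
\{(e_1,1),(e_2,2)\},\qquad\{(e_2,1),(e_3,2)\},\qquad\{(e_3,3),(e_1,2)\}.
\]
The weights $(4,2,1)$ give $(80,88,12)$, and the weights $(1,1,4)$ give $(42,90,48)$. The average $(61,89,30)$ is not attainable. Indeed, airline 3 receives 30 only if $w_{e_1}=w_{e_3}$, and then airline 1 receives 60.
\end{example}

\section{The shape of the attainable set}

In this section, we find a restriction satisfied by all attainable sets, and we construct problems in which essentially nothing more is attainable than it requires.

A continuous map $\gamma:[0,1]\to\Delta$ is a \textbf{transfer path} if the total variation of each coordinate satisfies
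\[
\operatorname{Var}(\gamma_i)\le\gamma_i(0)+\gamma_i(1).
\]
The losses of airline $i$ along the path add up to $\frac12(\operatorname{Var}(\gamma_i)+\gamma_i(0)-\gamma_i(1))$. So the condition says that these losses do not exceed $\gamma_i(0)$.

\begin{theorem}\label{paths}
$(a)$ In a unit problem $A$, any two points of $S(A)$ are joined by a transfer path contained in $S(A)$.

$(b)$ For every transfer path $\gamma$ and every $\varepsilon>0$, there is a unit problem $A$ such that $S(A)$ and $\gamma([0,1])$ are $\varepsilon$-close. In this problem, no passenger visits an airport twice or changes airline more than once.
\end{theorem}

The difficulty in $(b)$ is that all weight systems must be controlled at once. We build groups of passengers whose payments can be shifted between airlines in essentially one order only. Define the staircase
\[
\Sigma_L=\{(\underbrace{1,\dots,1}_{s-1},\theta,0,\dots,0)\in\mathbb R^L:1\le s\le L,\ 0\le\theta\le1\}.
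\]

\begin{lemma}\label{stair}
Let $L\ge1$ and $0<\delta<1/2$. There are nonempty finite families $\Pi_1,\dots,\Pi_L$ of paths without repeated airports, each path being cut into a first and a second part, with the following property. Let $q_s(w)$ be the average, over $\Pi_s$, of the fraction of the weight of a path that lies in its first part. Then the set of all vectors $q(w)=(q_1(w),\dots,q_L(w))$ is $\delta$-close to $\Sigma_L$ in the maximum norm.
\end{lemma}

\begin{proof}
Fix an integer $k$ with $2/(k+1)\le\delta^2/2$. Take three disjoint sets of airports $H,H_1,H_2$, each of a large size $\nu$. Let $\Pi_s$ consist of all paths without repeated airports of the following form. The first part starts in $H$, alternates between $H$ and $H_1$, and has $2(2k)^{L-s}$ routes. The second part alternates between $H$ and $H_2$, and has $2(2k)^s$ routes.

We claim that, if $\nu$ is large enough, then
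\begin{equation}\label{order}
q_t(w)\,(1-q_s(w))\le\delta^2\qquad\text{for all }w\text{ and all }s<t.
\end{equation}
Draw $\pi\in\Pi_s$ and $\pi'\in\Pi_t$ uniformly and independently. Let $\alpha,\beta$ be the weights of the two parts of $\pi$, and $\alpha',\beta'$ those of $\pi'$. We have
\begin{equation}\label{swap}
\frac{\alpha'}{\alpha'+\beta'}\cdot\frac{\beta}{\alpha+\beta}\le\frac{\alpha'}{\alpha'+\alpha}+\frac{\beta}{\beta+\beta'} .
\end{equation}
Indeed, if $\beta'\ge\alpha$, the first factor is at most the first summand. Otherwise the second factor is at most the second summand. By independence, the left side of \eqref{swap} has expectation $q_t(w)(1-q_s(w))$.

Let $D$ be the event that $\pi$ and $\pi'$ have no airport in common. Each airport of $\pi'$ is uniform in its class, and the lengths of the paths do not depend on $\nu$. We can therefore fix $\nu$ so that $D$ fails with probability at most $\delta^2/2$ for all $s<t$. This choice does not depend on $w$.

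Cut the first part of $\pi$ into consecutive blocks as long as the first part of $\pi'$. There are at least $2k$ blocks. Keep those numbered $1,3,\dots,2k-1$. On $D$, these blocks and the first part of $\pi'$ are $k+1$ paths with the same pattern of classes and with no common airports. Exchanging the airports of two of them, position by position, is a bijection of $D$. Hence their $k+1$ weights are exchangeable conditionally on $D$, and each has an expected share $1/(k+1)$ of their sum. That sum is at most $\alpha'+\alpha$, so
\[
\mathbb E\Big[\frac{\alpha'}{\alpha'+\alpha}\,\Big|\,D\Big]\le\frac1{k+1}.
\]
In the same way, we cut the second part of $\pi'$ into blocks as long as the second part of $\pi$, and obtain $\mathbb E[\beta/(\beta+\beta')\mid D]\le1/(k+1)$. The left side of \eqref{swap} never exceeds 1, so its expectation is at most $2/(k+1)+\delta^2/2$. This proves \eqref{order}.

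Take any $w$. If $q_s(w)\ge1-\delta$ for all $s$, then $q(w)$ is within $\delta$ of $(1,\dots,1)$. Otherwise, let $s$ be the first index with $q_s(w)<1-\delta$. By \eqref{order}, $q_t(w)\le\delta$ for $t>s$. Hence $q(w)$ is within $\delta$ of $(1,\dots,1,q_s(w),0,\dots,0)$.

Conversely, take the point of $\Sigma_L$ given by $s$ and $\theta$. Let $\theta'$ be the point of $[\delta,1-\delta]$ nearest to $\theta$. Give weight $\lambda$ to the routes between $H$ and $H_1$ and weight 1 to the others, choosing $\lambda>0$ so that $q_s(w)=\theta'$. By \eqref{order}, the earlier coordinates of $q(w)$ are at least $1-\delta$ and the later ones are at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{paths}]
$(a)$ Given $w$ and $w'$, let $\gamma(t)=W^{(1-t)w+tw'}(A)$. The amount that airline $i$ receives from passenger $j$ is a quotient of affine functions of $t$ with positive denominator. It is monotone and nonnegative, so its variation is at most the sum of its values at 0 and 1. Adding over $j$ shows that $\gamma$ is a transfer path.

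$(b)$ We may assume $\varepsilon<1$. Choose $0=t_0<\dots<t_L=1$ so that the polygonal line through the points $x^s=\gamma(t_s)$ is $\varepsilon/2$-close to $\gamma([0,1])$. Write $x^s-x^{s-1}=g^s-l^s$, where $g^s$ and $l^s$ are the positive and negative parts. Let $m_s=\sum_ig^s_i=\sum_il^s_i$. Since $\gamma$ is a transfer path,
\[
b=x^0-\sum_sl^s\ge0,\qquad\text{and hence}\qquad\sum_sm_s\le1.
\]

Apply Lemma \ref{stair} with $\delta=\varepsilon/2$. For each $s$, each $\pi\in\Pi_s$, and each pair $i,i'$ with $g_i^sl_{i'}^s>0$, create a passenger who pays $g^s_il^s_{i'}/(m_s|\Pi_s|)$. This passenger flies the first part of $\pi$ with $i$ and the second with $i'$. For each $i$ with $b_i>0$, add a passenger who pays $b_i$ for one flight of $i$. This is a unit problem, and
\[
W^w(A)=b+\sum_s\big(q_s(w)g^s+(1-q_s(w))l^s\big)=x^0+\sum_sq_s(w)(x^s-x^{s-1}).
\]
The map $q\mapsto x^0+\sum_sq_s(x^s-x^{s-1})$ sends $\Sigma_L$ onto the polygonal line. Changing each $q_s$ by at most $\delta$ moves the image by at most $\delta\sum_sm_s\le\delta$. So $S(A)$ is $\varepsilon/2$-close to that line.
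\end{proof}

We now identify the limits of attainable sets in two senses: among arcs without rescaling, and among all compact sets with rescaling.

\begin{corollary}\label{shape}
$(a)$ Let $\gamma:[0,1]\to\Delta$ be continuous and injective. Its image is a limit of attainable sets of unit problems if and only if $\gamma$ is a transfer path.

$(b)$ A nonempty compact set $K\subset\Delta$ is a limit of scaled copies of attainable sets if and only if it is connected.
\end{corollary}

\begin{proof}
$(a)$ Sufficiency is Theorem \ref{paths}$(b)$. For necessity, Theorem \ref{paths}$(a)$ gives transfer paths in the approximating sets whose ends converge to $\gamma(0)$ and $\gamma(1)$. They have length at most 1, so we may parametrize them as 1-Lipschitz maps. A subsequence converges uniformly to a path $\eta$ from $\gamma(0)$ to $\gamma(1)$ inside $\gamma([0,1])$. Variation is lower semicontinuous, so $\eta$ is a transfer path. The function $\gamma^{-1}\circ\eta$ is continuous and goes from 0 to 1. Hence $\eta$ visits any finite sequence of points of $\gamma$ in their order, and $\operatorname{Var}(\gamma_i)\le\operatorname{Var}(\eta_i)$.

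$(b)$ A compact limit of connected sets is connected. Conversely, let $K$ be connected. Cover it by finitely many open balls of radius $\varepsilon$ centered in $K$, and join two centers when their balls meet. This graph is connected. A walk through all its vertices gives a polygonal path $\eta$ whose image is $\varepsilon$-close to $K$. Let $u=(1/n,\dots,1/n)$ and $\gamma=(1-\mu)u+\mu\eta$. Then $\operatorname{Var}(\gamma_i)=\mu\operatorname{Var}(\eta_i)$, while $\gamma_i(0)+\gamma_i(1)\ge2(1-\mu)/n$. So $\gamma$ is a transfer path for small $\mu>0$. Apply Theorem \ref{paths}$(b)$ with error $\mu\varepsilon$ and undo the contraction. The resulting scaled copy of $S(A)$ is $2\varepsilon$-close to $K$.
\end{proof}

\section{Compromises between weight systems}

In this section, we compute how far from attainable the average of two attainable allocations can be. The \textbf{compromise gap} of a unit problem is
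\[
G(A)=\sup_{x,y\in S(A)}\ \inf_{z\in S(A)}d\Big(z,\frac{x+y}2\Big).
\]

\begin{theorem}\label{gap}
Let $r=\lfloor(n-1)/2\rfloor$. The supremum of $G(A)$ over all unit problems with $n$ airlines is $r/(2r+1)$.
\end{theorem}

\begin{proof}
Let $x,y\in S(A)$ and $m=(x+y)/2$. Let $\gamma$ be a transfer path from $x$ to $y$ in $S(A)$. For all $i$ and $t$,
\[
|\gamma_i(t)-m_i|\le\tfrac12\big(|\gamma_i(t)-x_i|+|\gamma_i(t)-y_i|\big)\le\tfrac12\operatorname{Var}(\gamma_i)\le m_i .
\]
Assume that $m_1$ is the largest coordinate of $m$, and choose a point $z$ of the path with $z_1=m_1$. Then $d(z,m)\le(1-m_1)/2$. Besides, one of the sets $\{i:z_i>m_i\}$ and $\{i:z_i<m_i\}$ has at most $r$ members, and $d(z,m)$ is the sum of $|z_i-m_i|$ over either set. Thus $d(z,m)\le rm_1$. Combining both bounds,
\[
(2r+1)\,d(z,m)\le r(1-m_1)+rm_1=r .
\]

We now prove the lower bound, which is trivial for $r=0$. Let $r\ge1$ and $k=2r+1$. If $n$ is even, airline $n$ receives 0 throughout and is omitted. Measure revenue in units of $1/k$, and start from
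\[
x=(1,2,0,2,0,\dots,2,0).
\]
In steps $s=1,\dots,k$, move one unit continuously between airlines $s$ and $s+1$, reading $k+1$ as 1. The unit goes to $s$ when $s$ is odd and to $s+1$ when $s$ is even. Each even airline falls from 2 to 0. Each odd airline other than 1 rises from 0 to 2. Airline 1 goes from 1 to 2 and back to 1. So this is a transfer path, and the average of its ends is $m=(1,\dots,1)$.

During each step, the absolute deviations from 1 of the two airlines involved add up to one unit. Each of the other $k-2$ airlines deviates by one unit. Hence every point of the path is at distance $(k-1)/(2k)=r/(2r+1)$ from $m$. The problem given by Theorem \ref{paths}$(b)$ therefore has $G(A)\ge r/(2r+1)-2\varepsilon$.
\end{proof}

For three airlines, the path is
\[
\tfrac13(1,2,0)\to\tfrac13(2,1,0)\to\tfrac13(2,0,1)\to\tfrac13(1,0,2).
\]
Its ends average to equal division, but it stays on the boundary of $\Delta$. In the associated problem, every weighted flights rule gives some airline at most $\varepsilon$.

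We now argue that long itineraries cannot be avoided in Theorem \ref{paths}$(b)$. If no itinerary has more than $\ell$ flights, equal weights give each airline at least $1/\ell$ of the total paid by its passengers. In a problem whose attainable set is $\varepsilon$-close to the path above, that total is at least $2/3-\varepsilon$ for every airline. Hence $\ell\ge2/(3\varepsilon)-1$.

\section{Short itineraries}

In this section, we show that bounding the length of the itineraries does not lead to a simple description. A problem is \textbf{short} if each itinerary has at most eight flights and repeats no airport, except that it may end at its origin.

A set is \textbf{semi-algebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. For $n\ge4$, a \textbf{section} of $A$ is a set of the form
\[
\{(x_4,\dots,x_n):x\in S(A),\ x_1=c_1,\ x_2=c_2\}.
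\]
The revenue of airline 3 is omitted because the others determine it.

\begin{theorem}\label{univ}
Let $n\ge4$. A compact set $K\subset\mathbb R^{n-3}$ is a scaled copy of a section of a short problem if and only if it is semi-algebraic.
\end{theorem}

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the solvability, over the reals, of polynomial equations and inequalities with integer coefficients. It contains NP.

\begin{theorem}\label{hard}
Consider the question whether $x\in S(A)$, where $x$ and the prices are rational and no passenger flies the same route twice.

$(a)$ For each fixed $n\ge3$ it is $\exists\mathbb R$-complete, even for short problems.

$(b)$ For $n=2$ it is NP-complete, even if every itinerary consists of two flights through a common hub.
\end{theorem}

Theorems \ref{univ} and \ref{hard}$(a)$ rest on the next lemma. The revenue of airline 1 will fix one ratio of weights. Given that ratio, the revenue of airline 2 will reach a prescribed lower bound exactly when the other weights solve a given system of equations.

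\begin{lemma}\label{code}
Let $n\ge3$ and $h\ge n-3$. Let $Z$ be the set of real solutions of finitely many polynomial equations in $h$ variables, and assume that $Z\subset[-1,1]^h$. There are a short problem $A$ with $n$ airlines and numbers $\xi$ and $\delta>0$ with the following property. A vector $x$ with $x_1=1$, $x_2=\xi$ and $\sum_ix_i=\sum_jp^j$ is attainable if and only if there is $z\in Z$ such that
\[
x_{3+i}=3+\delta z_i\qquad\text{for }1\le i\le n-3 .
\]
If the equations have degree at most two and integer coefficients, then $A$ and $\xi$ are rational and computable in polynomial time.
\end{lemma}

\begin{proof}
\emph{Step 1: the equations.} Introduce a variable for each coefficient and for each intermediate result in the evaluation of the polynomials. We get equations of the forms $z_i=c$, $z_i+z_j=z_k$ and $z_iz_j=z_k$, whose solutions project onto $Z$. All constants and all coordinates of solutions are bounded in absolute value by $B$, defined as 1 plus the sum of the absolute values of the coefficients.

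Let $\delta=1/(200B)$ and $t_i=\delta z_i$. Add two variables, with the equations $t_0=0$ and $u=\delta$. A product now reads $t_it_j=ut_k$, that is,
\[
(t_i+t_j)^2-(t_i-t_j)^2=(u+t_k)^2-(u-t_k)^2 .
\]
Sums, differences, negatives and halves can be defined by additions with new variables. For squares, let $\phi(t)=t/(1+t)$ and use the identity
\[
t^2=\phi\Big(-\frac{\phi(t)+\phi(-t)}2\Big)\qquad(t\ne\pm1).
\]
The equation $(1+t)(1-t')=1$ says precisely that $t\ne-1$ and $t'=\phi(t)$. So we obtain a system $\mathcal T$ with equations of three types:
\[
t_i=c,\qquad t_i+t_j=t_k,\qquad(1+t_i)(1-t_j)=1 .
\]
For each equation of the third type, we add $t_i+t_i=t_k$ with a new variable $t_k$. Finally, we add $t_i+t_0=t_i$ and $t_0+t_i=t_i$ for every variable, including $t_0$.

Every real solution of $\mathcal T$ satisfies the scaled equations. Conversely, in a solution of the scaled equations, the quantities to be squared have absolute value at most $1/100$. So it extends uniquely to a solution of $\mathcal T$. Thus the solutions of $\mathcal T$ project onto $\delta Z$. All their coordinates, and all the constants $c$, lie in $(-1/10,1/10)$.

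\medskip
\emph{Step 2: the network.} Take airports $v_0,\dots,v_4$ and two trunk routes, $(v_2,v_3)$ and $(v_4,v_0)$, with weights $a$ and $b$. A \emph{link} is a path of two routes through an airport of its own. We use the same symbol for a link or trunk route and for its total weight. For each variable $t_i$, create links $P_i,P_i'$ from $v_0$ to $v_1$, links $Q_i,Q_i'$ from $v_1$ to $v_2$, and a link $R_i$ from $v_3$ to $v_4$. Passengers will follow paths of the forms
\begin{equation}\label{forms}
aR,\quad Rb,\quad PQa,\quad bPQ,\quad PQaR,\quad RbPQ,\quad PQaRb .
\end{equation}
The last one is a round trip of eight flights, and the others repeat no airport. So the problem will be short.

Until Step 4, we assume that $a=1$ and $b=2$. Consider the following conditions:
\[
\begin{array}{ll}
R_i=1-c&\text{for each equation }t_i=c,\\
P_i+Q_j+R_k=3&\text{for each equation }t_i+t_j=t_k,\\
P'_i+Q'_i+R_i=5/4&\text{for each variable }t_i,\\
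(P_i+Q_i)R_j=2&\text{for each equation }(1+t_i)(1-t_j)=1 .
\end{array}
\]
We call the first three kinds \emph{linear conditions}, and the last kind \emph{product conditions}.

A solution $t$ of $\mathcal T$ gives positive weights that satisfy all of them, namely $R_i=1-t_i$, $P_i=Q_i=1+t_i$ and $P_i'=Q_i'=1/8+t_i/2$. Conversely, suppose that all the conditions hold, and define $t_i=1-R_i$. Then $t_0=0$, and the equations added last in Step 1 give $P_i+Q_0=2+t_i$, $P_0+Q_j=2+t_j$ and $P_0+Q_0=2$. Hence $P_i+Q_j=2+t_i+t_j$ for all $i,j$. Substituting this into the conditions shows that $t$ solves $\mathcal T$.

\medskip
\emph{Step 3: one equation for all the conditions.} Let $\mathcal L$ be the linear space of functions of the weights spanned by the constant 1 and the shares $w_e/w(\pi)$, where $\pi$ has one of the forms \eqref{forms} and $e\in\pi$.

A linear condition has the form $\sigma=c$ with $0<c\le3$. The links in $\sigma$ form a path in \eqref{forms} with the trunk route $a$, and also with the trunk route $b$. So $1/(\sigma+1)$ and $1/(\sigma+2)$ belong to $\mathcal L$, and so does
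\[
\Lambda(\sigma,c)=1+\frac{(c+1)^2}{\sigma+1}-\frac{(c+2)^2}{\sigma+2}=\frac{(\sigma-c)^2}{(\sigma+1)(\sigma+2)} .
\]
For a product condition, let $X=P_i+Q_i$ and $Y=R_j$, and define
\[
\Psi(X,Y)=\Big(\frac1{Y+1}-\frac1{X+1}\Big)-\Big(\frac4{Y+2}-\frac4{X+2}\Big)+\frac{X-Y}{X+Y+3}.
\]
This function belongs to $\mathcal L$, with the last term coming from the round trip. Also, $|\Psi|\le1+2+1=4$. Put $U=(X+1)(Y+1)$ and $U'=X+Y+3$. Then $U+U'=(X+2)(Y+2)$ and $U-U'=XY-2$. Therefore
\begin{equation}\label{psi}
\Psi(X,Y)=(X-Y)\Big(\frac1U+\frac1{U'}-\frac4{U+U'}\Big)=\frac{(X-Y)(XY-2)^2}{UU'(U+U')} .
\end{equation}

Let $\rho$ be the number of product conditions, and define
\[
\Phi=4000(\rho+1)\sum_{\text{linear}}\Lambda(\sigma,c)+\sum_{\text{product}}\Psi(X,Y)\ \in\mathcal L .
\]
We claim that $\Phi\ge0$, with equality if and only if all the conditions hold.

Suppose first that $|\sigma-c|\ge1/6$ in some linear condition. Then $\sigma+2\le|\sigma-c|+5\le31|\sigma-c|$, so $\Lambda(\sigma,c)\ge1/961$. Hence $\Phi\ge4000(\rho+1)/961-4\rho>0$.

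Suppose now that $|\sigma-c|<1/6$ in every linear condition. The conditions of the third kind give $R_k<5/4+1/6=17/12$ for all $k$. Each product condition comes with an equation $t_i+t_i=t_k$, so
\[
X=P_i+Q_i>3-\tfrac16-R_k>\tfrac{17}{12}>R_j=Y .
\]
By \eqref{psi}, every term of $\Phi$ is then nonnegative, and it vanishes exactly when its condition holds. This proves the claim.

\medskip
\emph{Step 4: the passengers.} Two passengers follow the same round trip $\pi$. The first pays 2 and uses airline 1 only on the trunk route $a$. The second pays 1 and uses airline 1 everywhere except on the trunk route $b$. Airline 3 operates their other flights, and airline 1 has no other passengers. For every weight system, airline 1 receives $1+(2a-b)/w(\pi)$. This equals 1 if and only if $b=2a$. In that case we may rescale the weights so that $a=1$ and $b=2$.

Write $\Phi=c_0+\sum_\kappa c_\kappa w_{e_\kappa}/w(\pi_\kappa)$ with every $c_\kappa\ne0$. For each $\kappa$, a passenger follows $\pi_\kappa$ and pays $|c_\kappa|$. If $c_\kappa>0$, airline 2 operates $e_\kappa$ and airline 3 the rest. If $c_\kappa<0$, their roles are exchanged. When $a=1$ and $b=2$, airline 2 receives $\Phi+\xi$, where
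\[
\xi=-c_0+\sum_{\kappa:c_\kappa<0}|c_\kappa| .
\]

Finally, for $1\le i\le n-3$, a passenger follows $P_iQ_0aR_i$ and pays 4. Airline 3 operates $R_i$ and airline $3+i$ operates the rest. When all the conditions hold, this path has weight 4, so airline $3+i$ receives $4-R_i=3+t_i$.

By Steps 2 and 3, the weights that give $x_1=1$ and $x_2=\xi$ yield exactly the solutions of $\mathcal T$. By Step 1, this proves the stated property. For equations of degree at most two with integer coefficients, each step computes polynomially many rational numbers of polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
The rule $W^w(A)$ is a rational function of $w$, and projections of semi-algebraic sets are semi-algebraic by the Tarski--Seidenberg theorem. Hence every section is semi-algebraic.

Conversely, a closed semi-algebraic set is a finite union of sets $\{z:g_{s1}(z)\ge0,\dots,g_{sk}(z)\ge0\}$ with polynomial $g_{s\kappa}$ (Bochnak $et$ $al$, 1998, Theorem 2.7.2). Write $K$ in this way, repeating inequalities so that $k$ does not depend on $s$. Then $K$ is the projection of
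\[
Z=\Big\{(z,y):\prod_s\sum_{\kappa=1}^k\big(g_{s\kappa}(z)-y_\kappa^2\big)^2=0\Big\}.
\]
Since $K$ is compact, $Z$ is bounded. Contract $Z$ into the cube and apply Lemma \ref{code}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
$(a)$ We have $x\in S(A)$ if and only if there are positive numbers $w_e$ and $u_j$ such that
\[
u_j\sum_{(e,k)\in f^j}w_e=p^j\quad(j\in M),\qquad\sum_ju_j\sum_{e:(e,i)\in f^j}w_e=x_i\quad(i\in N).
\]
So the question is in $\exists\mathbb R$. It is $\exists\mathbb R$-hard to decide whether integer polynomials of degree at most two have a common zero in the closed unit ball (Schaefer, 2013). Given such polynomials, add a variable $y$ and the equation $y^2+\sum_iz_i^2=1$. The solution set $Z$ now lies in the cube. By Lemma \ref{code} with $n=3$, the vector $(1,\xi,\sum_jp^j-1-\xi)$ is attainable if and only if $Z\neq\varnothing$. For $n>3$, add airlines without passengers.

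$(b)$ For a strict ranking $\succ$ of the routes, let $x^\succ$ be the allocation that gives each price to the airline flying the passenger's top-ranked route. It is a limit of attainable allocations, obtained by letting the ratios of successive weights tend to infinity.

We also use the classical representation of proportional shares by random rankings (see Luce and Suppes, 1965). Draw independent exponential variables with rates $w_e$, and rank the routes from the smallest value to the largest. Route $e$ is first in a path $\pi$ with probability $w_e/w(\pi)$, and every ranking has positive probability. Thus $W^w(A)$ is an average of all the $x^\succ$ with positive coefficients. Since $S(A)$ is connected, the attainable values of $x_1$ form the open interval between the least and the greatest $x_1^\succ$, or one point if these coincide.

Therefore, a vector $x$ with the correct total is attainable if and only if equal weights produce it or there are two rankings with $x_1^\succ<x_1<x_1^{\succ'}$. So the question is in NP.

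For hardness, take a directed graph with $m$ arcs and no loops, and an integer $k\ge1$. Let $k^*$ be the largest number of forward arcs in an ordering of its vertices. Deciding whether $k^*\ge k$ is the feedback arc set problem, which is NP-complete (Karp, 1972). Create a route $e_u$ into a hub for each vertex $u$, and a route $e_{uv}$ out of the hub for each arc $(u,v)$. For each arc, two passengers pay 1 for the itineraries
\[
\{(e_u,1),(e_{uv},2)\}\qquad\text{and}\qquad\{(e_v,2),(e_{uv},1)\}.
\]
Fix a ranking of the routes $e_u$. With the best position of $e_{uv}$, airline 1 receives 2 from these passengers if $e_u\succ e_v$, and 1 otherwise. These positions can be chosen independently, so the greatest $x_1^\succ$ is $m+k^*$. Equal weights give $x_1=m$. Hence $(m+k-\frac12,\,m-k+\frac12)$ is attainable if and only if $k^*\ge k$.
\end{proof}

\section{Conclusions}

We have studied what the characterization of the weighted flights rules implies for the total revenue of each airline. With one airline per route, the answer is the relative interior of the core. With shared routes and at least three airlines, Corollary \ref{shape} and Theorem \ref{gap} give exact limits on any general geometric description. Theorems \ref{univ} and \ref{hard} show that the algebraic and computational difficulties are already present in short problems.

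The following table collects the results. In it, $r=\lfloor(n-1)/2\rfloor$. The first two rows allow itineraries of any length, and the last row assumes that no ticket repeats a route.

\begin{center}
\small
\begin{tabular}{|p{2.7cm}|p{3cm}|p{2.7cm}|p{4.2cm}|}
\hline
&One airline per route&Shared routes, $n=2$&Shared routes, $n\ge3$\\\hline
Attainable set&Relative interior of the core&Interval&Close to any compact connected set, up to scale\\\hline
Supremum of $G$&$0$&$0$&$r/(2r+1)$\\\hline
Attainability&Polynomial time&NP-complete&$\exists\mathbb R$-complete\\\hline
\end{tabular}
\end{center}

Some questions remain open. We do not know the largest compromise gap when itineraries have at most two or three flights, nor whether Theorem \ref{hard}$(a)$ holds for itineraries of two flights. Nor do we know which sets other than arcs are limits of attainable sets without rescaling, beyond those given by Proposition \ref{core} and Theorem \ref{paths}.

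\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abrahamsen, M., Adamaszek, A., Miltzow, T. (2022). The art gallery problem is $\exists\mathbb R$-complete. \emph{Journal of the ACM} 69.
\item Berganti\~nos, G., Lorenzo, L. (2025). Applying an axiomatic approach to revenue allocation in airlines problems. arXiv:2512.10418.
\item Bochnak, J., Coste, M., Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Brualdi, R.A. (1968). Convex sets of non-negative matrices. \emph{Canadian Journal of Mathematics} 20.
\item Debreu, G. (1974). Excess demand functions. \emph{Journal of Mathematical Economics} 1.
\item Kalai, E., Samet, D. (1987). On weighted Shapley values. \emph{International Journal of Game Theory} 16.
\item Karp, R.M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}. Plenum.
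\item Kimms, A., \c{C}etiner, D. (2012). Approximate nucleolus-based revenue sharing in airline alliances. \emph{European Journal of Operational Research} 220.
\item Levy, Y.J. (2016). Projections and functions of Nash equilibria. \emph{International Journal of Game Theory} 45.
\item Luce, R.D., Suppes, P. (1965). Preference, utility, and subjective probability. In \emph{Handbook of Mathematical Psychology}, Vol.\ III. Wiley.
\item Menon, M.V. (1968). Matrix links, an extremization problem, and the reduction of a non-negative matrix to one with prescribed row and column sums. \emph{Canadian Journal of Mathematics} 20.
\item Monderer, D., Samet, D., Shapley, L.S. (1992). Weighted values and the core. \emph{International Journal of Game Theory} 21.
\item Qu, Z., Galichon, A., Gao, W., Ugander, J. (2023). On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.
\item Schaefer, M. (2013). Realizability of graphs and linkages. In \emph{Thirty Essays on Geometric Graph Theory}. Springer.
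\item Sch\"affer, J.J. (1976). \emph{Geometry of Spheres in Normed Spaces}. Dekker.
\item Shan, E., Chu, Y. (2026). Weighted proportional toll sharing on general highway networks. arXiv:2611.22892.
\item Shapley, L.S. (1971). Cores of convex games. \emph{International Journal of Game Theory} 1.
\item Vigeral, G., Viossat, Y. (2016). Semi-algebraic sets and equilibria of binary games. \emph{Operations Research Letters} 44.
\end{list}

\end{document}
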